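\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\Ep}{\mathrm{E}}
\renewcommand{\Pr}{\mathrm{P}}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbb I}

\begin{document}

\title[Weighted-Average Quantile Regression Without Smoothness]{Weighted-Average Quantile Regression\\ Without Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we determine which weighted-average quantile regressions, $\int_0^1q_{Y|X}(u)\psi(u)du=X'\beta$, can be estimated when nothing is assumed about how the rest of the conditional distribution varies with $X$. Any finite number of other weighted-average quantiles may be assumed linear as well. The answer depends on one integer: the least $m$ such that $\psi$ is a piecewise polynomial of degree below $m$ whose knots are indices of quantiles assumed to be linear. For every design with a given number of covariates, the minimax risk is, up to constants, that of a mean regression on the observations whose covariate value occurs at least $m$ times. If there is no such $m$, as for the expected shortfall and exponential regressions, then no fixed number of repeated observations identifies $\beta$. We deduce a characterization of the vectors of weighted-average quantiles that are elicitable from $m$ observations. For monotone $\psi$ and covariates that do not repeat, we also find the minimax risk under an arbitrary, possibly infinite, family of linear restrictions.
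\end{abstract}

\maketitle

\section{Introduction}

Mean and quantile regressions can be estimated at the parametric rate however irregularly the other features of the conditional distribution depend on the covariates. Chetverikov, Liu, and Tsyvinski \cite{CLT} proposed a much larger class of models, the weighted-average quantile regressions
\begin{equation}\label{eq:model}
\int_0^1q_{Y|X}(u)\psi(u)du=X'\beta,
\end{equation}
where $q_{Y|X}$ is the conditional quantile function and $\psi$ is a known weighting function. The class contains regressions for spectral risk measures, inequality, and social welfare. Its attraction is that \eqref{eq:model} is a single restriction, whereas the linear quantile model imposes a continuum of them. The estimator in \cite{CLT}, however, requires that the whole conditional distribution be learned from $T$ observations at a rate faster than $T^{-1/4}$. This calls for smoothness, sparsity, or similar structure in $X$. It is therefore natural to ask what the linear restrictions deliver on their own.

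We answer this question for every weighting function and every finite system of restrictions. Suppose that \eqref{eq:model} holds for $\psi$ and, with other coefficients, for finitely many other weights, which may be arbitrary finite signed measures. Let $A$ be the set of indices $\tau$ whose point mass is a linear combination of these weights, so that the $\tau$-quantile is linear. Define the \emph{order} of $\psi$ as the least $m\ge1$ such that $\psi$ is a polynomial of degree below $m$ on each component of $(0,1)\setminus A$. Our main result says that the minimax risk for a linear combination $\ell'\beta$ is, up to constants,
$$
\sup\Big\{\ell'b:\ \max_t|X_t'b|\le1,\ \sum_{t\colon X_t\text{ occurs at least }m\text{ times}}(X_t'b)^2\le1\Big\}.
$$
The result holds for every design and every sample size. Thus observations whose covariate value occurs at least $m$ times are as useful as they would be in a mean regression, and the remaining observations do not improve the rate, however many there are.

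Three regimes follow. Weights of order one behave like the mean and the median. Weights of finite order $m\ge2$, such as the Gini weight, need exactly $m$ observations from a common distribution, and a simple estimator is then rate optimal. All other weights have infinite order, and no bounded number of repeated observations permits uniformly consistent estimation. The three regressions used in the applications of \cite{CLT} are of this last kind. So restrictions beyond \eqref{eq:model} are indispensable for them, whatever estimator is used.

The core of the paper is an identification theorem. It produces two populations of distributions that satisfy all the restrictions exactly, have different values of $\beta$, and generate the same law for fewer than $m$ repeated draws. We prove it by finding all first-order relations that a polynomial can satisfy on a joint level set of weighted-average quantiles.

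Our last result lets the family of restrictions be arbitrary. For monotone $\psi$ and covariates that do not repeat, the minimax risk is of order $T^{-1/2}+\Delta$, where $\Delta$ is an explicit measure of the freedom that the restrictions leave to the quantile function. For the exponential weight, the parametric rate requires on the order of $T^{1/4}$ restrictions, and that many suffice.

\subsection*{Related Literature.}
Expected shortfall regressions are usually estimated under a linear model for the corresponding quantile \cite{DB,HTZ}. The methods of \cite{CLT} and \cite{LZH} replace that model by a nonparametric first step. It is known that M-estimation requires an elicitable functional \cite{DFZ}, and that the expected shortfall is not elicitable \cite{G}. Our lower bounds apply to all estimators, and they allow repeated observations. The idea of studying uniform performance without smoothness in the covariates goes back to Robins and Ritov \cite{RR}.

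The closest results concern elicitability. Fissler and Ziegel \cite{FZ,FZ2} showed that step-function weights, such as those of the expected shortfall and the trimmed mean, become elicitable when the quantiles at their jumps are reported too. Wang and Wei \cite{WW} characterized convex level sets for one weighted-average quantile, and for two when one of them is a quantile. Casalaina-Martin, Frongillo, Morgan, and Waggoner \cite{CFMW} introduced elicitation from $m$ observations. They observed that it fails if mixtures over two level sets coincide, and that level sets of identifiable functionals are zero sets of polynomials. We use both ideas. Han, Wang, and Wu \cite[Theorem 4]{HWW} showed that polynomial weights of degree below $m$ are elicitable from $m$ observations. This rests on the representation of such functionals by expected order statistics, familiar from L-moments \cite{H}. For $m\ge2$, where convexity of level sets is no longer necessary, we are not aware of an earlier converse, even for a single weight.

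Our paper is also related to work on grouped data \cite{CLP} and on moment conditions that are free of incidental parameters \cite{B}. Lower bounds based on priors with matching moments are standard for \emph{averages} of a nonlinear functional; see \cite{LNS} and, for quantile functions, \cite{Bary}. There the two priors need only differ in the mean of the functional. In a regression model, each prior must be supported on a level set, which is the main difficulty here.

\subsection*{Outline of the Paper.}
Section \ref{sec:ex} sets up the model and computes the order in examples. Section \ref{sec:id} states the identification theorem. Section \ref{sec:est} describes the estimator, and Section \ref{sec:theory} gives the minimax results. Proofs are collected in the Appendix.

\section{Model and Examples}\label{sec:ex}

For a finite signed measure $\mu$ on $(0,1)$ and a distribution $F$ with quantile function $q_F$, write
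$$
h_\mu(F)=\int q_F(u)\mu(du).
$$
We identify a weighting function $\psi$ with the measure $\psi(u)du$. The point mass $\delta_\tau$ gives the $\tau$-quantile.

The data consist of independent groups $i=1,\dots,N$. Group $i$ has a nonrandom covariate vector $x_i\in\R^p$ and $n_i\ge1$ independent outcomes $Y_{i1},\dots,Y_{in_i}$ with distribution $F_i$. The first component of each $x_i$ is one, the $x_i$ span $\R^p$, and $T=\sum_in_i$. A random sample takes this form after conditioning on the covariates, with one group for each distinct value of $X$. Groups may also be firms, schools, or households, in which case several may share the same $x_i$.

Let $V$ be a linear space of finite signed measures on $(0,1)$. The model is
\begin{equation}\label{eq:V}
h_\mu(F_i)=x_i'\beta(\mu)\quad\text{for all }i=1,\dots,N\text{ and }\mu\in V.
\end{equation}
No other relation among the $F_i$ is assumed. The parameter of interest is $\beta=\beta(\psi)$ for a given nonzero $\psi\in V$. Except in Theorem \ref{thm:many} and Remark \ref{rem:many}, $V$ is finite-dimensional, so that
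$$
A=\{\tau\in(0,1)\colon\delta_\tau\in V\}
$$
is finite. For $m\ge1$, let $W_m$ be the space of those $\mu\in V$ that have the form
\begin{equation}\label{eq:spline}
\mu(du)=\sum_{\tau\in A}\gamma_{\tau0}\delta_\tau(du)+\sum_{j=1}^m\Big(\gamma_j+\sum_{\tau\in A}\gamma_{\tau j}\I\{u>\tau\}\Big)ju^{j-1}du .
\end{equation}
We call these measures \emph{splines}. They are polynomials of degree below $m$ between the knots in $A$, and may have jumps and atoms at the knots. The order of $\psi$ is
$$
m^*=\min\{m\ge1\colon\psi\in W_m\},\qquad\min\emptyset=\infty .
$$

\subsection{Risk Regression}
The expected shortfall has $\psi(u)=\I\{u>1-\alpha\}/\alpha$. Its order is one if $\delta_{1-\alpha}\in V$ and infinite otherwise. The order stays infinite if we add the mean and any finite number of quantiles and expected shortfalls at other levels. The polynomial risk measure $\psi(u)=au^{a-1}$ has order $a$ if $a$ is an integer and infinite order otherwise.

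\subsection{Wage and Robust Regressions}
The middle wage and robust regressions of \cite{CLT} use $\psi(u)\propto\I\{\alpha<u<1-\alpha\}$. The order is one if both $\alpha$ and $1-\alpha$ belong to $A$, and infinite otherwise.

\subsection{Inequality and Social Welfare Regressions}
The same dichotomy holds for the difference between the upper and lower tail averages, and for the interquantile range $\delta_{1-\alpha}-\delta_\alpha$. The Gini weight $\psi(u)=2u-1$ has order two. The tail Gini weight $(2u-1-\tau)\I\{u>\tau\}$ has order two if $\tau\in A$. Exponential weights have infinite order for every finite-dimensional $V$.

\section{Identification}\label{sec:id}

In this section, we show that $m$ draws from each distribution identify the coefficients of the splines in $W_m$ and no others.

\subsection{Moment Conditions for Splines}
Let $Y_1,\dots,Y_m$ be independent draws from $F$, and let $Z_j=\max(Y_1,\dots,Y_j)$. For $\mu$ as in \eqref{eq:spline} and $v\in\R^A$, define
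\begin{equation}\label{eq:R}
R_\mu(v)=\sum_{\tau\in A}\gamma_{\tau0}v_\tau+\sum_{j=1}^m\gamma_jZ_j+\sum_{\tau\in A}\sum_{j=1}^m\gamma_{\tau j}\big(\max(Z_j,v_\tau)-\tau^jv_\tau\big).
\end{equation}
The variable $Z_j$ is distributed as $q_F(U)$, where $U$ has density $ju^{j-1}$. Therefore
$$
\Ep[\max(Z_j,v_\tau)]-\tau^jv_\tau=\int_\tau^1q_F(u)ju^{j-1}du+\int_{q_F(\tau)}^{v_\tau}(F(y)^j-\tau^j)dy .
$$
Let $\rho_\tau(y)=y(\tau-\I\{y<0\})$ be the check function. The last integral lies between zero and $j\,d_\tau(v_\tau,F)$, where
\begin{equation}\label{eq:d}
d_\tau(s,F)=\int_{q_F(\tau)}^s(F(y)-\tau)dy=\Ep[\rho_\tau(Y_1-s)-\rho_\tau(Y_1-q_F(\tau))].
\end{equation}
It follows that
\begin{equation}\label{eq:unbiased}
\Ep[R_\mu(v)]=h_\mu(F)\quad\text{if }v_\tau=q_F(\tau)\text{ for all }\tau\in A.
\end{equation}
If $\mu$ has no atoms, then also, for a constant $C_\mu$ and all $v$,
\begin{equation}\label{eq:orth}
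|\Ep[R_\mu(v)]-h_\mu(F)|\le C_\mu\sum_{\tau\in A}d_\tau(v_\tau,F).
\end{equation}

\subsection{The Converse}
For the converse, it is not enough to show that $h_\mu(F)$ has no unbiased estimator. A quantile has none, and yet quantile regression works with $m=1$. Likewise, on a known finite support the expected shortfall is the minimum of finitely many linear functionals $l_j(F)$, so its value $c$ satisfies the polynomial equation $\prod_j(l_j(F)-c)=0$. Every such equation is a moment condition for repeated draws, and several restrictions together could imply equations that none implies alone. The next theorem rules out all of these possibilities for continuous outcomes.

\begin{theorem}\label{thm:id}
Let $m\ge1$, and let $w$ be a linear functional on $V$ that vanishes on $W_m$. Then there are a linear functional $c$ on $V$, numbers $K$ and $\epsilon_0>0$, and, for $|\epsilon|\le\epsilon_0$, positive weights $\pi_1(\epsilon),\dots,\pi_K(\epsilon)$ summing to one and distributions $F_{1,\epsilon},\dots,F_{K,\epsilon}$ on $[0,1]$, such that
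\begin{enumerate}
\item[(i)] $h_\mu(F_{r,\epsilon})=c(\mu)+\epsilon w(\mu)$ for every $r$ and every $\mu\in V$;
\item[(ii)] the law $\sum_r\pi_r(\epsilon)F_{r,\epsilon}^{\otimes m}$ on $[0,1]^m$ does not depend on $\epsilon$;
\item[(iii)] the densities of the $F_{r,\epsilon}$ are polynomials of bounded degree with values in $[1/2,2]$, and their coefficients and the weights are smooth in $\epsilon$.
\end{enumerate}
\end{theorem}

If $\psi\notin W_m$, we can take $w(\psi)=1$. By (iii), identification then fails even within a known finite-dimensional family of smooth densities.

The proof has three steps. Suppose that a polynomial of degree $m$ in $F$ vanishes on a joint level set of the $h_\mu$. At each point its derivative equals that of $h_\lambda$ for some Lagrange multiplier $\lambda\in V$. First, the vanishing of its $(m+1)$st derivative forces $\lambda$ to be a piecewise polynomial. Second, a knot outside $A$ corresponds to an outcome value that moves along the level set. The derivatives would then span a larger space than a polynomial allows, so $\lambda\in W_m$. Third, the constant rank theorem turns this statement about multipliers into an exact equality of mixtures.

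\begin{remark}[An Explicit Construction for the Expected Shortfall]
Let $V$ be spanned by $\psi(u)=\I\{u>\tau\}$. Take smooth $g_1,g_2$ with compact support in $(0,1)$ such that $g_1=1$ and $g_2=0$ near $\tau$, $\int_\tau^1g_1=0$, and $\int_\tau^1g_2=-1/2$. Fix a small $a_0>0$ and put $\theta=(2m+1)\pi/a_0$. Let $F_0$ have quantile function
$$
q_0(u)=u+(4\theta)^{-1}\sin(\theta(\tau-u))\I\{\tau-a_0\le u\le\tau\},
$$
and let $F_a=F_0+ag_1+a^2g_2$ for $0\le a\le a_0$. The $\tau$-quantile of $F_a$ is $q_0(\tau-a)$, and so
$$
\frac{d}{da}h_\psi(F_a)=-\int_{q_0(\tau-a)}^1(g_1+2ag_2)dy=\frac{\sin(\theta a)}{4\theta}.
$$
Set $a=r\pi/\theta$, where $r$ is binomial with parameters $(2m+1,1/2)$, conditioned to be either even or odd. Then $h_\psi(F_a)$ is constant under each prior, and the two constants differ by $1/(2\theta^2)$. The joint density of $m$ draws is a polynomial of degree $2m$ in $r$, so it has the same mean under both priors. The ambiguity left by $m$ draws is thus at least of order $m^{-2}$.\qed
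\end{remark}

Following \cite{CFMW}, call a vector of functionals \emph{$m$-observation elicitable} if, for some score $\mathsf S$, its value at each $F$ is the unique minimizer of $e\mapsto\Ep[\mathsf S(e,Y_1,\dots,Y_m)]$.

\begin{corollary}\label{cor:elic}
Let $\mu_1,\dots,\mu_k$ be a basis of $V$. On the class of compactly supported distributions with continuous and strictly increasing quantile functions, the vector $(h_{\mu_1},\dots,h_{\mu_k})$ is $m$-observation elicitable if and only if $V=W_m$.
\end{corollary}

No smoothness of the score is assumed. In particular, a single weighted-average quantile is $m$-observation elicitable exactly when its weight is a multiple of a point mass or a polynomial of degree below $m$.

\section{Estimation}\label{sec:est}

Suppose that $m=m^*$ is finite. Let $G_m=\{i\colon n_i\ge m\}$ and $J_m=\sum_{i\in G_m}n_ix_ix_i'$. The estimator has three steps.
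\begin{enumerate}
\item For each $\tau\in A$, let $\widehat\beta_\tau$ minimize $\sum_{i,t}\rho_\tau(Y_{it}-x_i'b)$ subject to $\max_i|x_i'b|\le L_1$, where $L_1$ is the bound on the quantiles given in the next section.
\item Divide each group $i\in G_m$ into $\lfloor n_i/m\rfloor$ disjoint $m$-tuples, discarding any remainder. Let $\widehat R_i$ be the average of $R_\psi(v)$ over these tuples, with $v_\tau=x_i'\widehat\beta_\tau$.
\item If $J_m$ is nonsingular, compute $\widehat\beta=J_m^{-1}\sum_{i\in G_m}n_ix_i\widehat R_i$.
\end{enumerate}
No step involves smoothing. For a polynomial weight, the first step is not needed.

To cover every design, including those with singular or nearly singular $J_m$, we replace the last step by the optimal linear rule in the sense of Donoho \cite{D}. For $\ell\in\R^p$, let
\begin{equation}\label{eq:omega}
\omega_m(\ell)=\sup\Big\{\ell'b\colon\max_{i\le N}|x_i'b|\le1,\ b'J_mb\le1\Big\}.
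\end{equation}
This is the dual of the maximum of two seminorms. By the Hahn--Banach theorem, there are weights $a_i$ and $\tilde a_i$ such that
\begin{equation}\label{eq:weights}
\ell=\sum_{i\in G_m}a_ix_i+\sum_{i\le N}\tilde a_ix_i,\qquad\Big(\sum_{i\in G_m}\frac{a_i^2}{n_i}\Big)^{1/2}+\sum_{i\le N}|\tilde a_i|=\omega_m(\ell).
\end{equation}
They can be found by convex programming. We estimate $\ell'\beta$ by $\widehat\theta=\sum_{i\in G_m}a_i\widehat R_i$.

\section{Minimax Theory}\label{sec:theory}

Fix $L\ge2$ and write $q_i=q_{F_i}$. If $A$ is nonempty, let $\eta=\frac12\min_{\tau\in A}\min(\tau,1-\tau)$ and $L_1=L/\sqrt\eta$.

\begin{assumption}\label{as:1}
(i) Each $q_i$ is continuous, strictly increasing, and integrable with respect to every $\mu\in V$. (ii) In addition, $\Ep[Y_{i1}^2]\le L^2$. (iii) Moreover, $|q_i(u)-q_i(\tau)|\le L|u-\tau|$ whenever $\tau\in A$ and $|u-\tau|\le\eta$.
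\end{assumption}

Part (ii) is the usual moment condition for mean regression, and it implies $|q_i(\tau)|\le L_1$ on $A$. Part (iii) is the usual lower bound on the density in quantile regression. Define
$$
\mathcal R(\ell)=\inf_{\widetilde\theta}\ \sup\ \Ep|\widetilde\theta-\ell'\beta(\psi)|,
$$
where the infimum is over all estimators and the supremum is over all $(F_1,\dots,F_N)$ satisfying \eqref{eq:V} and Assumption \ref{as:1}. The following theorem is our main result.

\begin{theorem}\label{thm:main}
The following bounds hold for all $p$ and $N$, all designs $(x_i,n_i)_{i\le N}$, and all $\ell\in\R^p$.
\begin{enumerate}
\item[(i)] If $m^*<\infty$, there are constants $0<c<C<\infty$, depending only on $V$, $\psi$, and $L$, such that
$$
c\,\omega_{m^*}(\ell)\le\mathcal R(\ell)\le C\sqrt p\,\omega_{m^*}(\ell).
$$
The estimator $\widehat\theta$ attains the upper bound. The factor $\sqrt p$ can be omitted if $\psi$ is a polynomial.
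\item[(ii)] If $m^*=\infty$, then for every $m\ge1$ there is $c_m>0$, depending only on $m$, $V$, and $\psi$, such that $\mathcal R(\ell)\ge c_m\omega_m(\ell)$.
\end{enumerate}
\end{theorem}

When every group has fewer than $m$ members, $J_m=0$ and $\omega_m(\ell)$ is the uncertainty about $\ell'\beta$ implied by boundedness alone. Part (ii) thus says that, with groups of bounded size, the data reduce the worst-case error by at most a constant factor.

\begin{remark}[Effective Sample Size]
Let $T_m=\sum_{i\in G_m}n_i$. If the covariates are bounded and the eigenvalues of $J_{m^*}/T_{m^*}$ are bounded away from zero, the risk is of order $\|\ell\|/\sqrt{T_{m^*}}$ for fixed $p$. In a random sample from $M\ge T$ equally likely covariate values, $\Ep[T_m]$ is of order $T^m/M^{m-1}$ for $T\geq m$. For polynomial weights the constants are free of $p$, so the theorem also covers designs with fixed effects or many regressors.\qed
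\end{remark}

\begin{remark}[Random Covariates]
Conditioning on the covariates is not the source of the lower bound. Suppose that $m^*\ge2$ and that the data are i.i.d., with $X$ bounded and without atoms. Apply Theorem \ref{thm:id} with $m=1$ and $w(\psi)=1$. Partition the support of $X$ into cells of probability at most $T^{-3}$, and attach an independent uniform variable to each cell. For a small vector $b$, let $F_{Y|X=x}=F_{r,x'b}$, where the variable of the cell containing $x$ is used to draw $r$ from $\pi(x'b)$. With probability at least $1-1/(2T)$, no two observations share a cell, and then the conditional law of the outcomes does not depend on $b$. Hence no component of $\beta$ has a uniformly consistent estimator.\qed
\end{remark}

\begin{remark}[Inference]
Suppose that $m=m^*$ is finite, $p$ is fixed, $\psi$ has no atoms, the $F_i$ have densities bounded by $L$, and $\kappa^2=\max_{i\in G_m}x_i'J_m^{-1}x_i\to0$. Let $\widetilde\beta$ be $\widehat\beta$ computed with the true quantiles. Each coordinate of $J_m^{1/2}(\widehat\beta-\widetilde\beta)$ is a sum, over tuples and knots, of functions of $x_i'(\widehat\beta_\tau-\beta(\delta_\tau))$ that vanish at zero and have Lipschitz constant $O(\kappa)$. By Lemmas \ref{lem:contr} and \ref{lem:qr}, its centered part is $O_P(\kappa)$. By \eqref{eq:orth}, so is its mean part. The first step is therefore asymptotically negligible, and $\widehat\beta$ behaves as a least squares estimator with independent errors of mean zero.\qed
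\end{remark}

Next, we consider covariates that do not repeat, and ask how much can be gained by adding restrictions. Now $V$ may have any dimension.

\begin{assumption}\label{as:2}
(i) The weight $\psi$ is a bounded nondecreasing function. (ii) In addition, $n_i=1$ and $\|x_i\|\le L$ for all $i$, and the eigenvalues of $T^{-1}\sum_ix_ix_i'$ are at least $1/L$. (iii) Moreover, each $F_i$ is supported on $[0,1]$, with a density between $1/L$ and $L$ there.
\end{assumption}

After a change of sign if necessary, part (i) covers the risk, inequality, and social welfare regressions of \cite{CLT}. Let $\nu$ be the Stieltjes measure of $\psi$ on $(0,1)$, and define
$$
\Delta(V)=\sup\Big\{\int g^2d\nu\colon g\text{ is 1-Lipschitz},\ g(0)=g(1)=0,\ \int g\,d\mu=0\text{ for all }\mu\in V\Big\}.
$$

\begin{theorem}\label{thm:many}
Under Assumption \ref{as:2}, for every linear space $V\ni\psi$ of finite signed measures,
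$$
c\,(T^{-1/2}+\Delta(V))\le\inf_{\widetilde\beta}\ \sup\ \Ep\|\widetilde\beta-\beta(\psi)\|\le C\,(T^{-1/2}+\Delta(V)).
$$
Here the supremum is over all $(F_i)$ satisfying \eqref{eq:V} and Assumption \ref{as:2}(iii), and $c,C>0$ depend only on $\psi$, $L$, and $p$. The upper bound is attained, for all $V$ at once, by the OLS regression on $x_i$ of
\begin{equation}\label{eq:R2}
Y_{i1}\int_0^1\psi(u)du+\int\rho_\tau(Y_{i1}-x_i'\widehat b_\tau)\,\nu(d\tau),
\end{equation}
where $\widehat b_\tau$ is the linear $\tau$-quantile regression estimator subject to $\max_i|x_i'b|\le p$.
\end{theorem}

The variable \eqref{eq:R2} is the transformed outcome of \cite{CLT}, written in terms of quantiles. Without smoothness, then, no first step improves on linear quantile regression in the minimax sense, even when the quantiles are not linear.

\begin{remark}[One Restriction or a Continuum]\label{rem:many}
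The proof shows that if $\Delta(V)=0$, then \eqref{eq:V} forces the $\tau$-quantile to be linear for every $\tau$ in the support of $\nu$. For an exponential weight, a fixed family of restrictions therefore permits uniformly consistent estimation only if it implies the entire linear quantile model.

For the same weight, the smallest value of $\Delta(V)$ over spaces of dimension $k$ is of order $k^{-2}$. Indeed, adding $k-1$ equally spaced quantiles to $\psi$ gives $|g|\le1/(2k)$. Conversely, take $2k$ disjoint tents of width $1/(2k)$ and unit slope. Their coefficient vectors in $[-1,1]^{2k}$ that satisfy $k$ homogeneous linear equations form a polytope. An extreme point has at least $k$ coordinates equal to $\pm1$, which gives $\int g^2d\nu\ge ck^{-2}$. Hence on the order of $T^{1/4}$ restrictions are necessary and sufficient for the parametric rate.\qed
\end{remark}

\section{Conclusion}

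Without smoothness in the covariates, the weighted-average quantile regressions that can be estimated from groups of bounded size are those whose weight is a spline with knots at linear quantiles. The order of the spline is the number of repeated observations required, and it determines the minimax risk for every design. For weights of infinite order, we have not determined the exact rate when the group sizes grow.

\appendix

\section{Proofs of Theorem \ref{thm:id} and Corollary \ref{cor:elic}}

We first fix notation and prove three lemmas. Throughout, $m\ge1$ is fixed and $\Omega=(0,1)\setminus A$. Let $V_0$ be the space of measures in $V$ with no atom in $A$. Then $V$ is the direct sum of $V_0$ and the span of $\{\delta_\tau\colon\tau\in A\}$. Let $k=\dim V_0$. If $k=0$, then $w=0$ and the theorem is trivial, so assume $k\ge1$. Let $\Pi$ be the space of measures that have a density which is a polynomial of degree below $m$ on each component of $\Omega$. Put $W=V_0\cap\Pi=V_0\cap W_m$.

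Let $\mathcal G$ be the space of real polynomials vanishing on $A\cup\{0,1\}$, with the norm $\|\cdot\|$ of $C^{m+1}[0,1]$. Every $g\in C_c^\infty(\Omega)$ is a limit of elements of $\mathcal G$: divide $g$ by $\prod_{\tau\in A\cup\{0,1\}}(y-\tau)$ and apply the Weierstrass theorem in $C^{m+1}$. Consequently,
\begin{equation}\label{eq:dense}
\text{a finite signed measure that annihilates $\mathcal G$ vanishes on $\Omega$.}
\end{equation}

For $z\in\mathcal G$ with $\sup|z'|<1/2$, let $F_z(y)=y+z(y)$. This is a distribution function on $[0,1]$, with density $f_z$ and quantile function $q_z$. It fixes each point of $A$ and maps each component of $\Omega$ onto itself. Write $h_\mu(z)=h_\mu(F_z)$. Let $h(z)$ be the element $\mu\mapsto h_\mu(z)$ of the dual space $V_0^*$.

\begin{lemma}\label{lem:der}
For any finite signed measure $\mu$, the function $h_\mu$ is real analytic on its domain in each finite-dimensional subspace of $\mathcal G$. Moreover, for $n\ge1$,
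\begin{equation}\label{eq:H}
H_{n,\mu}(z;g):=\frac{d^n}{dt^n}h_\mu(z+tg)\Big|_{t=0}=(-1)^n\int\frac{\partial^{n-1}}{\partial u^{n-1}}\Big[\frac{g^n}{f_z}(q_z(u))\Big]\mu(du).
\end{equation}
\end{lemma}

\begin{proof}
By the analytic implicit function theorem and compactness of $[0,1]$, the map $z\mapsto q_z(u)$ is analytic locally uniformly in $u$. This gives the first claim. Let $q=q_{z+tg}(u)$. Differentiating $F_z(q)+tg(q)=u$ gives $\partial_tq=-g(q)\partial_uq$. Hence, for smooth $\varphi$,
$$
\partial_t[\varphi(q)\partial_uq]=\partial_u[\varphi(q)\partial_tq]=-\partial_u[\varphi(q)g(q)\partial_uq].
$$
Induction yields Lagrange's formula $\partial_t^nq=(-1)^n\partial_u^{n-1}[g(q)^n\partial_uq]$, and \eqref{eq:H} follows.
\end{proof}

If $\mu$ has density $\chi$, a change of variables in \eqref{eq:H} gives
\begin{equation}\label{eq:first}
Dh_\mu(z)[g]=-\int_0^1g(y)\chi(F_z(y))dy .
\end{equation}
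For $\mu\in\Pi$, this is a polynomial of degree below $m$ in $z$, because $F_z$ preserves the components of $\Omega$. Then $h_\mu$ is a polynomial of degree at most $m$.

By \eqref{eq:dense}, the derivative $Dh(0)$, which sends $g$ to $\mu\mapsto-\int g\,d\mu$, maps $\mathcal G$ onto $V_0^*$. Let $\mathcal G_0$ be its kernel, and let $E_0$ be a $k$-dimensional complement of $\mathcal G_0$. Fix $\varrho_0\in(0,1/2)$ such that $Dh(z)$ is invertible on $E_0$ whenever $\|z\|<\varrho_0$.

Let $E$ be a finite-dimensional space with $E_0\subset E\subset\mathcal G$. On $\{z\in E\colon\|z\|<\varrho_0\}$, the map $h$ is a submersion, so its level sets are analytic manifolds. Suppose that a polynomial $P$ on $E$ of degree at most $m$ vanishes near $z$ on the level set through $z$. Then $DP(z)=Dh_\lambda(z)$ on $E$ for a unique $\lambda\in V_0$. We call any $\lambda$ that arises in this way a \emph{multiplier at $z$}.

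Let $S$ be the space of $\mu\in V_0$ whose $m$th distributional derivative on $\Omega$ has finite support. Let $B\subset\Omega$ be the union of these supports. It is finite, because $S$ is finite-dimensional. Each $\mu\in S$ consists of atoms in $B$ and a polynomial density of degree below $m$ on each component of $\Omega\setminus B$.

The first of the two main lemmas uses a standard fact about the strength of a homogeneous polynomial, or form; see \cite{AH}. Call a form \emph{nonsingular} if its gradient has no nonzero complex zero. This is an open condition on the coefficients, by compactness of the unit sphere. A nonsingular form in $M$ variables is not a sum of fewer than $M/2$ products of two forms of positive degree. Indeed, the factors, being fewer than $M$ in number, would have a common nonzero complex zero, and the gradient would vanish there.

\begin{lemma}\label{lem:strength}
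There are $\varrho\in(0,\varrho_0)$ and a finite-dimensional space $E_1\supset E_0$ with the following property. For every finite-dimensional $E\supset E_1$, every multiplier at a point $z\in E$ with $\|z\|<\varrho$ belongs to $S$.
\end{lemma}

\begin{proof}
Let $S'$ be a complement of $S$ in $V_0$, with any norm. We may assume $S'\ne\{0\}$. Put $M=2(km+|B|)+1$.

Fix a unit vector $\mu\in S'$. Its derivative $\mu^{(m)}$ has infinite support, so there are disjoint open intervals $I_1,\dots,I_M\subset\Omega$ on each of which it is nonzero. For each $r$, there is $g_r\in C_c^\infty(I_r)$ with $\langle\mu^{(m)},g_r^{m+1}\rangle\ne0$. To see this, take $\varphi,\chi\in C_c^\infty(I_r)$ with $\langle\mu^{(m)},\varphi\rangle\ne0$ and $\chi=1$ on the support of $\varphi$. The polynomial $t\mapsto\langle\mu^{(m)},(\chi+t\varphi)^{m+1}\rangle$ has a nonzero linear coefficient, so it is nonzero for some $t$.

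Using the right-hand side of \eqref{eq:H} for smooth $g$, consider the form
\begin{equation}\label{eq:form}
(s_1,\dots,s_M)\mapsto H_{m+1,\mu}\Big(z;\sum_rs_rg_r\Big).
\end{equation}
At $z=0$, it equals $\sum_rb_rs_r^{m+1}$ with all $b_r\ne0$, and so it is nonsingular. Its coefficients are continuous in $(\mu,z,g_1,\dots,g_M)$. We may therefore replace the $g_r$ by nearby elements of $\mathcal G$, and the form remains nonsingular for all nearby $\mu$ and all small $\|z\|$. Cover the unit sphere of $S'$ by finitely many such neighborhoods. We obtain $\varrho\in(0,\varrho_0)$ and finitely many tuples $(g_r)$ such that, for each unit $\mu\in S'$ and each $\|z\|<\varrho$, one of the tuples makes \eqref{eq:form} nonsingular. Let $E_1$ be spanned by $E_0$ and these tuples.

Now let $\lambda$ be a multiplier at $z$, with polynomial $P$. Let $\mu_1,\dots,\mu_k$ be a basis of $V_0$. Since $h$ is a submersion, Hadamard's lemma gives smooth functions $\Lambda_j$ such that, for small $g\in E$,
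$$
P(z+g)=\sum_{j=1}^k\Lambda_j(g)\big(h_{\mu_j}(z+g)-h_{\mu_j}(z)\big),\qquad\sum_j\Lambda_j(0)\mu_j=\lambda .
$$
The Taylor term of degree $m+1$ on the left is zero. Writing $\Lambda_{j,n}$ for the Taylor term of degree $n$ of $\Lambda_j$, we get
$$
\frac{H_{m+1,\lambda}(z;g)}{(m+1)!}=-\sum_{j=1}^k\sum_{n=1}^m\Lambda_{j,m+1-n}(g)\frac{H_{n,\mu_j}(z;g)}{n!}.
$$
Thus $H_{m+1,\lambda}(z;\cdot)$ is a sum of $km$ products of forms of positive degree.

Write $\lambda=\lambda_S+\mu$ with $\lambda_S\in S$ and $\mu\in S'$, and let $\Gamma=(g^{m+1}/f_z)\circ q_z$. Integrating by parts on the components of $\Omega\setminus B$ shows that $H_{m+1,\lambda_S}(z;g)$ is a linear combination of the values $\Gamma^{(j)}(\sigma)$ with $j\le m$ and $\sigma\in A\cup B\cup\{0,1\}$. By the Leibniz rule, each such value is the linear form $g(q_z(\sigma))$ times a form of degree $m$ in $g$. This linear form is zero unless $\sigma\in B$. Hence $H_{m+1,\lambda_S}(z;\cdot)$ is a sum of $|B|$ products, and $H_{m+1,\mu}(z;\cdot)$ is a sum of $km+|B|<M/2$ products. So \eqref{eq:form} is singular for every tuple in $E$, which forces $\mu=0$.
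\end{proof}

\begin{lemma}\label{lem:knots}
There are a finite-dimensional space $E\supset E_1$ and a neighborhood $U$ of zero in $E$ such that every multiplier at a point of $U$ belongs to $W$.
\end{lemma}

\begin{proof}
If $B$ is empty, then $S=W$ and Lemma \ref{lem:strength} applies. Assume that $B$ is nonempty. For $\sigma\in B$, let $e_{\sigma0}=\delta_\sigma$ and $e_{\sigma j}=(u-\sigma)^{j-1}\I\{u>\sigma\}du$ for $1\le j\le m$. Each $\lambda\in S$ has a unique decomposition
\begin{equation}\label{eq:dec}
\lambda=\lambda^\circ+\sum_{\sigma\in B}\sum_{j=0}^ma_{\sigma j}e_{\sigma j},\qquad\lambda^\circ\in\Pi .
\end{equation}
The vector $a=(a_{\sigma j})$ is linear in $\lambda$, and $\lambda\in W$ if and only if $a=0$.

\emph{Step 1: a curve along which all knots move.} For $\sigma\in B$, evaluation at $\sigma$ does not vanish on $\mathcal G_0$. Otherwise it would agree on $\mathcal G$ with some $\mu\in V_0$. Then \eqref{eq:dense} would give $\delta_\sigma=\mu\in V$, although $\sigma\notin A$. A real vector space is not a finite union of proper subspaces, so there is $g_*\in\mathcal G_0$ with $g_*(\sigma)\ne0$ for all $\sigma\in B$.

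By the implicit function theorem, there is an analytic curve $\zeta_0(t)\in tg_*+E_0$ with $\zeta_0(0)=0$ and $h(\zeta_0(t))=h(0)$. Since $g_*\in\mathcal G_0$, we have $\zeta_0'(0)=g_*$. The points $y_\sigma(t)=q_{\zeta_0(t)}(\sigma)\in\Omega$ satisfy $y_\sigma(0)=\sigma$ and $y_\sigma'(0)=-g_*(\sigma)\ne0$. Choose $t_0>0$ so small that $\|\zeta_0(t)\|<\varrho/2$ on $[-t_0,t_0]$ and that $(\sigma,t)\mapsto y_\sigma(t)$ is injective on $B\times[-t_0,t_0]$.

\emph{Step 2: the choice of $E$ and $U$.} Put
$$
Q=(1+\dim\Pi)\binom{k+m}{m-1},
$$
and fix distinct $t_1,\dots,t_{Q+1}\in(-t_0,t_0)$. We claim that the functionals
\begin{equation}\label{eq:indep}
Dh_{e_{\sigma j}}(\zeta_0(t_r)),\qquad\sigma\in B,\quad0\le j\le m,\quad1\le r\le Q+1,
\end{equation}
are linearly independent on $\mathcal G$. By \eqref{eq:H} and \eqref{eq:first}, they are measures. For $j=0$, we have a nonzero multiple of the point mass at $y_\sigma(t_r)$. For $j\ge1$, we have the density $-(F_{\zeta_0(t_r)}(y)-\sigma)^{j-1}\I\{y>y_\sigma(t_r)\}$. If a nontrivial combination vanishes on $\mathcal G$, it vanishes on $\Omega$ by \eqref{eq:dense}. Consider the smallest of the distinct points $y_\sigma(t_r)$ that has a nonzero coefficient. Near it, the combination consists of an atom and, to its right, a polynomial in the strictly increasing function $F_{\zeta_0(t_r)}-\sigma$. These are not both zero, which proves the claim.

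Choose a finite-dimensional $E$ that contains $E_1$ and $g_*$ and on which the functionals \eqref{eq:indep} remain independent. Apply the implicit function theorem along the compact curve $\zeta_0$. For all small $z\in E$, it gives an analytic curve
$$
\zeta_z(t)\in z+tg_*+E_0,\qquad\zeta_z(0)=z,\qquad h(\zeta_z(t))=h(z),\qquad|t|\le t_0,
$$
and $\zeta_z\to\zeta_0$ uniformly as $z\to0$. Choose $U$ so small that, for $z\in U$, we have $\|\zeta_z(t)\|<\varrho$ for all $t$, and the functionals \eqref{eq:indep} remain independent on $E$ with $\zeta_z$ in place of $\zeta_0$.

\emph{Step 3: counting dimensions.} Suppose that $\lambda\notin W$ is a multiplier at $z\in U$, with polynomial $P$. By analytic continuation, $P$ vanishes on the connected component of the level set that contains $z$, and this component contains the curve $\zeta_z$. Hence
$$
DP(\zeta_z(t))=Dh_{\lambda(t)}(\zeta_z(t))
$$
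for multipliers $\lambda(t)$ with $\lambda(0)=\lambda$. Restricting this identity to $E_0$ shows that $\lambda(t)$ is analytic in $t$. By Lemma \ref{lem:strength}, $\lambda(t)\in S$. Its coefficient vector $a(t)$ in \eqref{eq:dec} is analytic and $a(0)\ne0$, so its zeros are isolated. After moving the $t_r$ slightly, which preserves the independence from Step 2, we may assume that $a(t_r)\ne0$ for all $r$. Then the $Q+1$ functionals
$$
\sum_{\sigma,j}a_{\sigma j}(t_r)Dh_{e_{\sigma j}}(\zeta_z(t_r))=DP(\zeta_z(t_r))-Dh_{\lambda(t_r)^\circ}(\zeta_z(t_r))
$$
are linearly independent on $E$.

On the other hand, the curve lies in the affine space $z+\R g_*+E_0$, which has dimension $k+1$. On this space, $DP$ and each $Dh_\mu$ with $\mu\in\Pi$ are $E^*$-valued polynomials of degree at most $m-1$. The values of one such polynomial span a space of dimension at most $\binom{k+m}{m-1}$, the number of its coefficients. Letting $\mu$ run over a basis of $\Pi$, we see that the right-hand sides above lie in a space of dimension at most $Q$. This is a contradiction.
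\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:id}]
Take $E$ and $U$ from Lemma \ref{lem:knots}. After shrinking $U$, there is a diffeomorphism $\zeta\colon\mathcal C\times\mathcal S\to U$ with $h(\zeta(c,s))=c$, where $\mathcal C\subset V_0^*$ and $\mathcal S\subset\R^{\dim E-k}$ are open balls. Let $\phi(z)$ be the vector of all monomials on $E$ of degree at most $m$, including the constant.

Let $K$ be the largest integer such that, for some $c$ and some $s_1,\dots,s_K$, the vectors $\phi(\zeta(c,s_r))$ are linearly independent. Let $\Xi$ be the set of all $\xi=(c,s_1,\dots,s_K,\pi_1,\dots,\pi_K)$ for which this independence holds and all $\pi_r>0$. It is a nonempty open subset of a Euclidean space. Define
$$
\Phi(\xi)=\sum_{r=1}^K\pi_r\phi(z_r),\qquad z_r=\zeta(c,s_r).
$$
Choose $\xi_0\in\Xi$, with first component $c_0$, at which $D\Phi$ has maximal rank. Rescaling $\pi$ does not change the rank, so we may assume that $\sum_r\pi_r=1$ at $\xi_0$. The rank is constant near $\xi_0$. By the constant rank theorem, the fiber $\mathcal N=\{\Phi=\Phi(\xi_0)\}$ is a manifold near $\xi_0$, with tangent space $\ker D\Phi(\xi_0)$ at that point.

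On $\mathcal N$ we have $\sum_r\pi_r=1$, because $\phi$ includes the constant. For $\mu\in W$, the function $h_\mu$ is a polynomial of degree at most $m$, so $c(\mu)=\sum_r\pi_rh_\mu(z_r)$ is also constant on $\mathcal N$. Thus the projection $\xi\mapsto c$ maps $\mathcal N$ into $c_0+W^\perp$, where $W^\perp\subset V_0^*$ is the annihilator of $W$.

We claim that this map is a submersion at $\xi_0$. By duality, it suffices to show the following: if $\mu\in V_0$ and the functional $\dot\xi\mapsto\dot c(\mu)$ vanishes on $\ker D\Phi(\xi_0)$, then $\mu\in W$. For such $\mu$, there is a vector $\vartheta$ with
$$
\dot c(\mu)=\vartheta'D\Phi(\xi_0)\dot\xi\quad\text{for all }\dot\xi .
$$
Let $P=\vartheta'\phi$. Varying $\pi_r$ alone gives $P(z_r)=0$. By maximality of $K$, each $\phi(\zeta(c_0,s))$ lies in the span of the $\phi(z_r)$. So $P$ vanishes on the whole level set $\zeta(c_0,\mathcal S)$. Lemma \ref{lem:knots} then gives $DP(z_r)=Dh_{\lambda_r}(z_r)$ with $\lambda_r\in W$. Varying $c$ alone and using $h(\zeta(c,s))=c$, we obtain $\dot c(\mu)=\sum_r\pi_r\dot c(\lambda_r)$ for all $\dot c$. Hence $\mu=\sum_r\pi_r\lambda_r\in W$, as claimed.

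The restriction of $w$ to $V_0$ belongs to $W^\perp$. A submersion has smooth local sections, so there is a smooth curve $\xi(\epsilon)\in\mathcal N$ whose first component is $c_0+\epsilon w|_{V_0}$. Let $F_{r,\epsilon}=F_{z_r(\epsilon)}$, and extend $c_0$ to a functional $c$ on $V$ by $c(\delta_\tau)=\tau$ for $\tau\in A$. Then (i) holds, since $q_z(\tau)=\tau$ and $w(\delta_\tau)=0$ on $A$. For fixed $y_1,\dots,y_m$, the product $\prod_jf_z(y_j)$ is a polynomial of degree at most $m$ in $z$. The density of the mixture is therefore a linear function of $\Phi$, which gives (ii). Part (iii) holds by construction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:elic}]
If $V\ne W_m$, apply Theorem \ref{thm:id} with $w\ne0$. Given a score that elicits the vector, its expectation under the mixture in (ii) is uniquely minimized at $(c(\mu_j)+\epsilon w(\mu_j))_{j\le k}$. This point depends on $\epsilon$ and the mixture does not, a contradiction.

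Suppose that $V=W_m$. Elicitability does not depend on the basis, so take the basis consisting of $\delta_\tau$, $\tau\in A$, and splines $\mu_j$ without atoms. With $\varphi(e)=\sqrt{1+e^2}$, use the following analogue of the score in \cite{FZ}:
$$
\mathsf S(v,e,Y_1,\dots,Y_m)=C\sum_{\tau\in A}\rho_\tau(Y_1-v_\tau)+\sum_j\big[\varphi'(e_j)(e_j-R_{\mu_j}(v))-\varphi(e_j)\big].
$$
Write $h_j=h_{\mu_j}(F)$. By \eqref{eq:orth} and $|\varphi'|\le1$, the expected score exceeds its value at the true report by at least
$$
\Big(C-\sum_jC_{\mu_j}\Big)\sum_{\tau\in A}d_\tau(v_\tau,F)+\sum_j\big[\varphi(h_j)-\varphi(e_j)-\varphi'(e_j)(h_j-e_j)\big].
$$
For $C>\sum_jC_{\mu_j}$, this is positive unless the report is true.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

We begin with two standard bounds. Write $\|b\|_T^2=\sum_in_i(x_i'b)^2$.

\begin{lemma}\label{lem:contr}
Let $\varphi_t$ be finitely many independent random 1-Lipschitz functions with $\varphi_t(0)=0$, and let $\tilde x_t\in\R^p$ be nonrandom. Then
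$$
\Ep\sup_{b\colon\sum_t(\tilde x_t'b)^2\le r^2}\Big|\sum_t\big(\varphi_t(\tilde x_t'b)-\Ep\varphi_t(\tilde x_t'b)\big)\Big|^2\le16pr^2 .
$$
\end{lemma}

\begin{proof}
Let $\varsigma_t$ be independent random signs. By symmetrization and the contraction principle \cite[Lemma 6.3 and Theorem 4.12]{LT}, each of which costs a factor of two before squaring, the left-hand side is at most $16\,\Ep\sup_b|\sum_t\varsigma_t\tilde x_t'b|^2$. This supremum is $r^2$ times the squared length of the projection of $(\varsigma_t)$ on a space of dimension at most $p$.
\end{proof}

\begin{lemma}\label{lem:qr}
Under \eqref{eq:V} and Assumption \ref{as:1}, $\Ep\|\widehat\beta_\tau-\beta(\delta_\tau)\|_T\le C\sqrt p$ for $\tau\in A$.
\end{lemma}

\begin{proof}
Assumption \ref{as:1} gives $|F_i(q_i(\tau)+s)-\tau|\ge\min(|s|/L,\eta)$. Hence $d_\tau(q_i(\tau)+s,F_i)\ge cs^2$ for $|s|\le2L_1$. The true coefficient is feasible, and the criterion and the feasible set are convex. So if $\|\widehat\beta_\tau-\beta(\delta_\tau)\|_T\ge r$, there is a feasible $b$ at distance exactly $r$ at which the sample criterion does not exceed its value at $\beta(\delta_\tau)$. The expected criterion at $b$ exceeds its value at $\beta(\delta_\tau)$ by at least $cr^2$. By Lemma \ref{lem:contr} and Markov's inequality, this event has probability at most $Cp/r^2$. Integrating over $r$ gives the claim.
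\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Upper bound.} Let $m=m^*$, and let $R_i$ be $\widehat R_i$ computed with the true quantiles. By \eqref{eq:weights},
$$
\widehat\theta-\ell'\beta=\sum_{i\in G_m}a_i(R_i-x_i'\beta)+\sum_{i\in G_m}a_i(\widehat R_i-R_i)-\sum_{i\le N}\tilde a_ix_i'\beta .
$$
The $R_i$ are independent, and they have means $x_i'\beta$ by \eqref{eq:unbiased}. Their variances are at most $C/n_i$, by Assumption \ref{as:1}(ii) and $\lfloor n_i/m\rfloor\ge n_i/(2m)$. So the first sum has expected absolute value at most $C\omega_m(\ell)$. The third sum is at most $C\omega_m(\ell)$ in absolute value, because $|x_i'\beta|=|h_\psi(F_i)|\le C$. Finally, \eqref{eq:R} is Lipschitz in $v$. By the Cauchy--Schwarz inequality, the second sum is bounded in absolute value by
$$
C\,\omega_m(\ell)\sum_{\tau\in A}\|\widehat\beta_\tau-\beta(\delta_\tau)\|_T ,
$$
and Lemma \ref{lem:qr} applies. If $\psi$ is a polynomial, the second sum is zero.

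\emph{Lower bound.} We show that $\mathcal R(\ell)\ge c_m\omega_m(\ell)$ for every finite $m\le m^*$, which covers both parts of the theorem.

If $m\ge2$, then $\psi\notin W_{m-1}$. Take the family of Theorem \ref{thm:id} for $m-1$ draws, with $w(\psi)=1$. If $m=1$, take $K=1$ and the quantile functions $u+\epsilon g(u)$, where $g\in C_c^\infty(0,1)$ integrates to one against $\psi$. In both cases, property (i) of Theorem \ref{thm:id} holds with $w(\psi)=1$. For small $|\epsilon|$, the densities take values in $[1/2,2]$, so Assumption \ref{as:1} holds. Also, the densities and the weights differ from their values at $\epsilon=0$ by at most $C|\epsilon|$.

Let $b$ attain the supremum in \eqref{eq:omega}, and let $\kappa>0$ be small. Consider two priors. Under the first, $\epsilon_i=0$ for all $i$. Under the second, $\epsilon_i=\kappa x_i'b$. Under each, draw labels $r_i$ independently from $\pi(\epsilon_i)$ and set $F_i=F_{r_i,\epsilon_i}$. Let $e_1=(1,0,\dots,0)'$. Every realization satisfies \eqref{eq:V}, with $\beta(\mu)=c(\mu)e_1$ under the first prior and $\beta(\mu)=c(\mu)e_1+\kappa w(\mu)b$ under the second. The two values of $\ell'\beta(\psi)$ differ by $\kappa\omega_m(\ell)$.

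The groups are independent under both priors. A group with $n_i<m$ has the same law under both, by Theorem \ref{thm:id}(ii). For a group with $n_i\ge m$, revealing $r_i$ can only increase the Kullback--Leibler divergence. Bounding that divergence by the chi-squared divergence, we find that the group contributes at most
$$
\mathrm{KL}(\pi(\epsilon_i),\pi(0))+n_i\max_r\mathrm{KL}(F_{r,\epsilon_i},F_{r,0})\le Cn_i\epsilon_i^2 .
$$
The total divergence is at most $C\kappa^2b'J_mb\le C\kappa^2$. By Pinsker's inequality, we can choose $\kappa$, depending only on $m$, $V$, and $\psi$, so that the total variation distance between the two laws of the data is at most $1/2$. Le Cam's two-point bound then gives $\mathcal R(\ell)\ge\kappa\omega_m(\ell)/4$.
\end{proof}

\section{Proof of Theorem \ref{thm:many}}

For $Y\sim F$, we have $\min_s\Ep[\rho_\tau(Y-s)]=\int_0^1q_F(u)(\I\{u>\tau\}-(1-\tau))du$. Integrating with respect to $\nu$ gives the known representation \cite{BKK}
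\begin{equation}\label{eq:rep}
h_\psi(F)=\Ep[Y]\int_0^1\psi(u)du+\int\min_s\Ep[\rho_\tau(Y-s)]\,\nu(d\tau).
\end{equation}

\emph{Lower bound.} The preceding argument with $m=1$ and $b=e_1/\sqrt T$ does not depend on $V$, and it gives the bound $cT^{-1/2}$. Next, let $g$ be admissible in the definition of $\Delta(V)$. Let $F_\pm$ have quantile functions $q_\pm(u)=u\pm g(u)/2$, and let $\bar F=(F_++F_-)/2$. All three have densities in $[2/3,2]$ on $[0,1]$, and $h_\mu(F_+)=h_\mu(F_-)$ for all $\mu\in V$.

Under one hypothesis, each $F_i$ is drawn independently from $\{F_+,F_-\}$ with equal probabilities. Under the other, $F_i=\bar F$ for all $i$. Both satisfy \eqref{eq:V} with zero slopes, and they generate the same law of the data. By \eqref{eq:d} and \eqref{eq:rep}, the intercepts differ by
$$
\int\min_{s\in[0,1]}\frac{d_\tau(s,F_+)+d_\tau(s,F_-)}2\,\nu(d\tau)\ge\frac1{12}\int g^2d\nu,
$$
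where we used $d_\tau(s,F_\pm)\ge(s-q_\pm(\tau))^2/3$. The risk is therefore at least $\Delta(V)/24$.

\emph{Upper bound.} Choose $p$ design points $x_{i_1},\dots,x_{i_p}$ whose determinant is largest in absolute value. By Cramer's rule, $x_i=\sum_jc_{ij}x_{i_j}$ with $|c_{ij}|\le1$, and the intercept gives $\sum_jc_{ij}=1$. The function $\tilde q_i(\tau)=\sum_jc_{ij}q_{i_j}(\tau)$ equals $x_i'\tilde b_\tau$ for some $\tilde b_\tau$ in the set $\mathcal B=\{b\colon\max_i|x_i'b|\le p\}$. The difference $q_i-\tilde q_i$ vanishes at $0$ and $1$ and is $(p+1)L$-Lipschitz. By \eqref{eq:V}, it is annihilated by every $\mu\in V$. Since $d_\tau(s,F_i)\le L(s-q_i(\tau))^2/2$,
\begin{equation}\label{eq:approx}
\int d_\tau(x_i'\tilde b_\tau,F_i)\nu(d\tau)\le\frac L2\int(q_i-\tilde q_i)^2d\nu\le C\Delta(V).
\end{equation}
For nonrandom weights with $|a_i|\le C/T$, Lemma \ref{lem:contr} with $r=p\sqrt T$, together with a variance bound at $b=0$, gives
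\begin{equation}\label{eq:unif}
\Ep\sup_{b\in\mathcal B}\Big|\sum_ia_i\big(\rho_\tau(Y_{i1}-x_i'b)-\Ep\rho_\tau(Y_{i1}-x_i'b)\big)\Big|\le CT^{-1/2},
\end{equation}
uniformly in $\tau$. Take $a_i=1/T$ and compare the criterion at $\widehat b_\tau$ and at $\tilde b_\tau$. Using \eqref{eq:approx}, we obtain
\begin{equation}\label{eq:excess}
\Ep\int\frac1T\sum_id_\tau(x_i'\widehat b_\tau,F_i)\,\nu(d\tau)\le C(T^{-1/2}+\Delta(V)).
\end{equation}
Now let $a_i$ be the OLS weights for one coordinate of $\beta$. They satisfy $|a_i|\le C/T$ by Assumption \ref{as:2}(ii). By \eqref{eq:rep}, the estimation error in that coordinate is the sum of three terms. The first is a multiple of $\sum_ia_i(Y_{i1}-\Ep Y_{i1})$. The second is the $\nu$-integral of the centered sum in \eqref{eq:unif}, evaluated at $\widehat b_\tau$. Both have expected absolute value at most $CT^{-1/2}$. The third is $\int\sum_ia_id_\tau(x_i'\widehat b_\tau,F_i)\nu(d\tau)$, which is controlled by \eqref{eq:excess} because $d_\tau\ge0$. This completes the proof.\qed

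\end{document}
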